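\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{ass}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathsf E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cA}{\mathcal A}
\newcommand{\cU}{\mathcal U}
\newcommand{\cK}{\mathcal K}
\newcommand{\lx}{\underline x}
\newcommand{\ux}{\overline x}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\,{\scriptstyle\oplus}\,}
\newcommand{\om}{\,{\scriptstyle\ominus}\,}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{\textbf{Nonzero-sum games of singular control:\\ equilibria beyond optimal stopping\\ and a Markov folk theorem}}
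\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} We study the nonzero-sum game of De Angelis and Ferrari, in which two players push a one-dimensional diffusion in opposite directions by singular controls. Under a single-crossing condition we classify the Markov-perfect equilibria in which the players reflect the state at two barriers and, between the barriers, push according to finite measures. In each of them the two measures have the same compact support, and the connection with the game of optimal stopping holds exactly when this set is empty. Under explicit inequalities on the data, every compact set with prescribed endpoints and short enough gaps occurs. We deduce a folk theorem in stationary Markov strategies. If the running payoffs are concave and opposed, players pay only for their own controls, and mild growth conditions hold, then every interior point of the set of feasible and individually rational payoffs is an equilibrium payoff once the costs of control are small enough.

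\medskip
\noindent\textbf{MSC2020 subject classification}: 91A15, 91A05, 93E20, 91A55, 60J55, 60J60.

\section{Introduction}

In many problems of singular stochastic control the derivative of the value function is the value of a problem of optimal stopping. The observation goes back to Bather and Chernoff \cite{BC} and was treated probabilistically by Karatzas and Shreve \cite{KS}. When the controller can push in both directions, the stopping problem becomes a zero-sum game \cite{Ta}.

De Angelis and Ferrari \cite{DF} extended the connection to nonzero-sum games. In their model player 1 pushes a one-dimensional diffusion upwards and player 2 pushes it downwards. They showed that an equilibrium of threshold type in an associated game of stopping yields a Markov-perfect equilibrium of the game of controls, in which the state is reflected at the two thresholds. Such thresholds were constructed in \cite{DFM} when the regions where the players have a local incentive to stop are disjoint.

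This leaves open how much of the game of controls can be seen from the game of stopping. In a reflecting equilibrium the players never act against each other at the same state, and it is noted in \cite[Appendix A.1]{DF} that independent agents have no evident reason to avoid opposing each other's moves. One would like to know whether other Markov-perfect equilibria exist, whether they too come from stopping, and which payoffs they support.

We answer these questions for \emph{band profiles}. In a band profile each player reflects the state at a barrier. Between the barriers she pushes by integrating the local times of the state against a finite measure whose atoms are smaller than one. This covers ordinary rates of control, skew reflections and singular continuous pushes. Deviations need not be Markovian. Under the regularity and growth conditions of Assumption \ref{ass:data} we prove the following.

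\begin{enumerate}
\item \emph{Classification} (Theorem \ref{thm:main}). Assume the single-crossing condition of \cite{DF}, but allow the two regions of incentive to overlap. In every equilibrium the two measures have a common compact support $F$, which we call the \emph{contested set}. The barriers and $F$ determine strategies and values. They define an equilibrium if and only if two scalar equations hold and the resulting atoms are smaller than one.

\item \emph{Scope of the connection} (Theorem \ref{thm:link}). In the same setting, the marginal values solve the free-boundary system of the game of stopping when $F=\emptyset$. When $F\ne\emptyset$ they are not the values of any Markov-perfect equilibrium of that game, pure or randomised.

\item \emph{Existence of contested equilibria} (Theorem \ref{thm:exist}). Under two explicit inequalities for an interval $[c,d]$, every compact set with endpoints $c,d$ and short enough gaps is contested in some equilibrium. This happens in the pollution game of \cite{DF} for parameters that satisfy all the assumptions made there. Proposition \ref{prop:peace} gives a condition under which $F$ must be empty.

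\item \emph{A Markov folk theorem} (Theorem \ref{thm:folk}). Suppose that the running payoffs are concave, one increasing and one decreasing, that each player pays only for her own control, and that the unit costs satisfy a mild bound. If the costs are scaled by a small enough factor, any given interior point of the set of feasible and individually rational payoffs is attained exactly by a band equilibrium. For constant unit costs and strictly concave payoffs, the reflecting equilibria reach at most one point of that set in the limit.
\end{enumerate}

Thus, in the last setting, stationary strategies that depend on one scalar state support in the limit every payoff that history-dependent strategies can support. The classical folk theorems \cite{Du,FM} rely on punishments triggered by past play. Here each player pushes on $F$ just hard enough to leave the other indifferent about pushing back.

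Making the opponent indifferent is a familiar device. It underlies mixed equilibria in wars of attrition and the folk theorem of Ely and V\"alim\"aki \cite{EV}. In singular control it was used by Kwon \cite{Kw} for symmetric players who push in the same direction. The closest work is that of Chlebicki and Lindensj\"o \cite{CL}, who introduced skew points into the strategies of a singular control game and found a one-parameter family of symmetric equilibria in a game of extraction. Steg \cite{St} found a one-parameter family in a game of investment, and our notion of equilibrium follows his. These papers construct particular families of equilibria. For deterministic public-good games, Jaakkola and Wagener \cite{JW} describe the whole set of symmetric Markov equilibria. For games of stopping, strategies given by measures and local times are studied in \cite{CS,DGM1,DGM2}, and \cite{DGM1} characterises the mixed equilibria of a war of attrition. We know of no earlier folk theorem in Markov strategies for games of singular control, and of no classification like Theorem \ref{thm:main}.

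Section \ref{sec:setting} describes the two games. Section \ref{sec:main} contains the classification and its consequences for the connection. Section \ref{sec:folk} constructs contested equilibria and proves the folk theorem, and Section \ref{sec:poll} treats the pollution game. Two auxiliary proofs and a discussion of the class of strategies are in the appendix.

\section{Setting}\label{sec:setting}

\subsection{The controlled diffusion}

Let $\cI=(\lx,\ux)\subseteq\RR$ and $r>0$. The state follows
\begin{equation}\label{eq:X}
dX_t=\mu(X_t)dt+\sigma(X_t)dW_t+d\nu_t-d\xi_t,\qquad X_{0-}=x\in\cI .
\end{equation}
The controls $\nu$ and $\xi$ of players 1 and 2 are adapted, nondecreasing, right-continuous and null at $0-$. An \emph{outcome} is an $\cI$-valued solution $(X,\nu,\xi)$ of \eqref{eq:X} on some filtered probability space.

We put $s(x)=\exp(-\int^x2\mu/\sigma^2)$ and $m=2/(\sigma^2s)$. We write $\phi$ and $\psi$ for the decreasing and increasing fundamental solutions of $\frac12\sigma^2u''+\mu u'=ru$. Player $i$ has a running payoff $\pi_i$, pays $G_i$ per unit of her own control and receives $L_i$ per unit of her opponent's. The next assumption is always in force.

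\begin{ass}\label{ass:data}
We have $\mu,\sigma,\pi_i\in C^1(\cI)$, $G_i\in C^2(\cI)$, $L_i\in C(\cI)$, $\sigma>0$ and $D_i:=G_i-L_i>0$. For some $x_0\in\cI$,
\begin{equation}\label{eq:growth}
\lim_{y\downarrow\lx}\frac{1+\int_y^{x_0}|G_1|}{\phi(y)}=\lim_{y\uparrow\ux}\frac{1+\int_{x_0}^y|G_2|}{\psi(y)}=0 .
\end{equation}
\end{ass}

Condition \eqref{eq:growth} is the form in which the growth assumptions of \cite{DF} are used there (see the proof of Lemma A.2 in that paper).

Let $\ell^{y,+}$ be the usual right local time of $X$ at $y$. Let $\ell^{y,-}$ be the left one, that is, the right local time of $-X$ at $-y$. We use the following facts from \cite[Section IV.7]{Pr}. Both local times are continuous in $t$ and increase only when $X=y$, and
\begin{equation}\label{eq:lt}
\ell^{y,+}_t-\ell^{y,-}_t=2\int_0^t\one_{\{X_u=y\}}d(\nu^c-\xi^c)_u,\qquad
\int_0^t(f\sigma^2)(X_u)du=\int f(y)\ell^{y,\pm}_t\,dy .
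\end{equation}
Here the superscript $c$ means that jumps are removed. If $U$ is locally a difference of convex functions and $U'$ is its right derivative, the Meyer--It\^o formula for $-X$ gives
\begin{equation}\label{eq:ito}
dU(X_t)=U'(X_{t-})\,dX^c_t+\tfrac12\int dU'(y)\,d\ell^{y,-}_t+\Delta U(X_t).
\end{equation}

\subsection{The game of controls}

The players maximise
\begin{align*}
\Psi_1&=\EE\int_{[0,\infty)}e^{-rt}\big[\pi_1(X_t)dt+L_1(X_t)\om d\xi_t-G_1(X_t)\op d\nu_t\big],\\
\Psi_2&=\EE\int_{[0,\infty)}e^{-rt}\big[\pi_2(X_t)dt+L_2(X_t)\op d\nu_t-G_2(X_t)\om d\xi_t\big].
\end{align*}
As in \cite{DF}, the symbols $\oplus$ and $\ominus$ denote Stieltjes integrals in which a jump is charged the integral of the integrand over the states that it crosses. The main model of \cite{DF} has $\pi_i=0$. Its pollution game has $L_i=0$ and constant $G_i$.

\begin{definition}
A \emph{band profile} $(a,\alpha;b,\beta)$ consists of points $a<b$ in $\cI$ and finite Borel measures $\alpha,\beta$ on $(a,b)$ whose atoms are all smaller than one.

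An outcome is \emph{consistent with} $(b,\beta)$ if player 2 first moves the state to $x\wedge b$, after which $X\le b$ and
\[
\xi_t=(x-b)^++\xi^b_t+\tfrac12\int\ell^{y,-}_t\,\beta(dy).
\]
Here $\xi^b$ is continuous, nondecreasing, null at $0$ and increases only when $X=b$. The control $\nu$ is otherwise arbitrary, subject to the absolute integrability of the three terms in $\Psi_1$. Consistency with $(a,\alpha)$ is defined symmetrically, with $X\ge a$ and
\[
\nu_t=(a-x)^++\nu^a_t+\tfrac12\int\ell^{y,+}_t\,\alpha(dy).
\]
\end{definition}

By \eqref{eq:lt}, the measure $\alpha(dy)=2f(y)\sigma^{-2}(y)dy$ prescribes the rate $f(X_t)$. An atom prescribes a skew reflection \cite{HS,LG}, and an atom of mass one would be a total reflection. The profiles of \cite{DF} are those with $\alpha=\beta=0$, which we call \emph{reflecting}. As in \cite{DF}, a player may not jump past the opponent's barrier. The measures are confined to $(a,b)$ because pushes prescribed beyond the opponent's barrier would never be carried out, and could serve as empty threats.

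The map $x\mapsto-x$ exchanges the players, so we usually argue for player 1 only. Define
\[
\cA f=\big(\tfrac12\sigma^2f'+\mu f\big)'-rf,\qquad h_1=\cA G_1+\pi_1',\qquad h_2=\cA G_2-\pi_2',
\]
\[
k_1=\pi_1+\tfrac12\sigma^2G_1'+\mu G_1,\qquad k_2=\pi_2-\tfrac12\sigma^2G_2'-\mu G_2 .
\]
Fix a band profile. Let $\cU$ be the set of locally Lipschitz functions $U$ on $(\lx,b]$ that have a right-continuous derivative $U'$ of locally bounded variation, with $U'=G_1$ on $(\lx,a]$ and $U'(b-)=U'(b)=L_1(b)$. To $U\in\cU$ we attach two functions and a measure,
\begin{equation}\label{eq:pQR}
p=G_1-U',\qquad Q=k_1-rU,\qquad R=s\big[mQ\,dy-d(p/s)\big]-(D_1-p)\beta .
\end{equation}
Differentiating $Q$ gives
\begin{equation}\label{eq:Qprime}
Q'=h_1+rp\quad\text{a.e.}
\end{equation}
The next two lemmas are proved in Appendix \ref{app:aux}.

\begin{lemma}\label{lem:id}
Let $U\in\cU$ and $x\le b$. Take an outcome consistent with $(b,\beta)$, and let $C_t$ be the discounted payoff collected by player 1 on $[0,t]$. Then, with $M_t=\int_0^te^{-ru}(\sigma U')(X_u)dW_u$,
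\[
C_t+e^{-rt}U(X_t)=U(x)+M_t-\int_{[0,t]}e^{-ru}p(X_u)\op d\nu_u+\frac12\int R(dy)\int_0^te^{-ru}d\ell_u^{y,-}.
\]
\end{lemma}

\begin{lemma}\label{lem:pay}
For every band profile and every $x$ there is an outcome consistent with both strategies for which $g(y):=\frac12\EE\int_0^\infty e^{-rt}d\ell^{y,-}_t$ is bounded and strictly positive on $(a,b)$. All outcomes consistent with both strategies give the same payoffs $V_1(x)$, $V_2(x)$. We have $V_1'=L_1$ on $(b,\ux)$. The restriction of $V_1$ to $(\lx,b]$ belongs to $\cU$ and satisfies
\begin{equation}\label{eq:lin}
R=p\,\widetilde\alpha\quad\text{on }(a,b),\qquad\text{where }\ \widetilde\alpha(dy)=\frac{1-\beta\{y\}}{1-\alpha\{y\}}\,\alpha(dy).
\end{equation}
\end{lemma}

\begin{definition}
A band profile is a \emph{Markov-perfect equilibrium}, or briefly a \emph{band equilibrium}, if for every $x\in\cI$ and $i=1,2$ we have $\Psi_i\le V_i(x)$ for all outcomes that start from $x$ and are consistent with the strategy of player $3-i$.
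\end{definition}

The classification uses the following single-crossing condition. Unlike \cite[Assumption 3.4]{DF}, it does not require $\hat x_1<\hat x_2$.

\begin{ass}\label{ass:cross}
There are $\hat x_1,\hat x_2\in[\lx,\ux]$ such that $h_1>0$ on $(\lx,\hat x_1)$, $h_1<0$ on $(\hat x_1,\ux)$, $h_2<0$ on $(\lx,\hat x_2)$ and $h_2>0$ on $(\hat x_2,\ux)$.
\end{ass}

\subsection{The game of stopping}

This game is played on the diffusion $dY=(\mu+\sigma\sigma')(Y)dt+\sigma(Y)dW$ with discount rate $r-\mu'(Y)$, so that the discounted generator is $\cA$. Whenever we refer to it we assume, as in \cite{DF}, that $r>\mu'$ and that $Y$ does not leave $\cI$. Until one of them stops, players 1 and 2 pay running costs $\pi_1'(Y)$ and $-\pi_2'(Y)$. If player $i$ stops first she pays $G_i(Y)$, and her opponent $j$ pays $L_j(Y)$. In a tie, player 2 is deemed to stop first. Both minimise expected discounted cost.

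A Markov strategy, pure or randomised, is a stopping rule whose conditional survival probability is a multiplicative functional of $Y$ (see \cite{DGM2}). A Markov-perfect equilibrium is a pair of such rules that is a Nash equilibrium from every initial state.

The values of the threshold equilibria used in \cite[Theorem 3.1]{DF} solve the following system, with $v_i\in C(\cI)$, $v_1\in C^1(\lx,b)$ and $v_2\in C^1(a,\ux)$:
\begin{equation}\label{eq:stop}
\left\{
\begin{array}{ll}
\cA v_1+\pi_1'=0,\quad \cA v_2-\pi_2'=0,\quad v_1\le G_1,\quad v_2\le G_2&\text{on }(a,b),\\[2pt]
v_1=G_1,\quad v_2=L_2,\quad h_1\ge0&\text{on }(\lx,a],\\[2pt]
v_1=L_1,\quad v_2=G_2,\quad h_2\ge0&\text{on }[b,\ux).
\end{array}\right.
\end{equation}

\section{The main result}\label{sec:main}

Let $a<b$ be points of $\cI$ and let $F\subset(a,b)$ be compact, possibly empty. We call the components of $(a,b)\setminus F$ \emph{gaps}. For $x\in[a,b]$ set
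\[
\lambda(x)=\max\{y\in F\cup\{a\}:y\le x\},\qquad \rho(x)=\min\{y\in F\cup\{b\}:y\ge x\}.
\]
Consider the two uncoupled linear systems
\begin{equation}\label{eq:march}
\begin{aligned}
p_1(x)&=s(x)\int_{\lambda(x)}^xmQ_1\,dy,\qquad& Q_1(x)&=\int_a^x(h_1+rp_1)\,dy,\\
p_2(x)&=s(x)\int_x^{\rho(x)}mQ_2\,dy,& Q_2(x)&=\int_x^b(h_2+rp_2)\,dy .
\end{aligned}
\end{equation}
The first is solved from left to right, the second from right to left, and $p_i$ is reset to zero on $F$. Each has a unique bounded solution (Lemma \ref{lem:volt}). We say that $(a,b,F)$ is \emph{balanced} if
\begin{gather}
p_1(b)=D_1(b),\qquad p_2(a)=D_2(a),\label{eq:bal}\\
p_1(y-)<D_1(y),\qquad p_2(y+)<D_2(y)\qquad\text{for all }y\in F.\label{eq:atoms}
\end{gather}
Outside $[a,b]$ we put $(p_1,p_2)=(0,D_2)$ below $a$ and $(p_1,p_2)=(D_1,0)$ above $b$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:data} and \ref{ass:cross} hold. A band profile $(a,\alpha;b,\beta)$ is a Markov-perfect equilibrium if and only if there is a compact set $F\subset(a,b)$ such that $(a,b,F)$ is balanced and
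\begin{equation}\label{eq:meas}
\alpha=\frac{2Q_2}{\sigma^2D_2}\one_F\,dy+\sum_{y\in F}\frac{p_2(y+)}{D_2(y)}\,\delta_y,\qquad
\beta=\frac{2Q_1}{\sigma^2D_1}\one_F\,dy+\sum_{y\in F}\frac{p_1(y-)}{D_1(y)}\,\delta_y .
\end{equation}
In that case $\supp\alpha=\supp\beta=F$, and for $x\in\cI$
\begin{equation}\label{eq:V}
V_1(x)=\frac{k_1(a)}r+\int_a^x(G_1-p_1)\,dy,\qquad V_2(x)=\frac{k_2(b)}r+\int_x^b(G_2-p_2)\,dy .
\end{equation}
\end{theorem}

So band equilibria are in bijection with balanced triples. On the \emph{contested set} $F$, player 1 pushes up at rate $Q_2/D_2$ while player 2 pushes down at rate $Q_1/D_1$. In addition, player 1 pushes by local time at the lower end of every gap, and player 2 does so at its upper end.

We first record some properties of \eqref{eq:march}. Write $H_a(x)=\int_a^{x}h_1\,dy$.

\begin{lemma}\label{lem:volt}
The first system in \eqref{eq:march} has a unique bounded solution. Moreover:
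\begin{itemize}
\item[(i)] If $H_a\ge0$ on $[a,x]$, then $Q_1\ge H_a$ and $p_1\ge0$ on $[a,x]$.
\item[(ii)] The function $p_1$ is right-continuous and of bounded variation. Formula \eqref{eq:meas} defines a finite signed measure $\beta$, and $s[mQ_1dy-d(p_1/s)]=D_1\beta$.
\item[(iii)] Let $p$ be bounded and $Q$ absolutely continuous on $[z,z']$, and let $h_1<0$ on $(z,z']$. Suppose that $Q'=h_1+rp$, $Q(z)\le0$ and $p(x)\le C\int_z^xQ^+dy$ for a constant $C\ge0$. Then $p\le0$ and $Q<0$ on $(z,z']$.
\end{itemize}
\end{lemma}

\begin{proof}
Eliminating $p_1$ gives the Volterra equation
\begin{equation}\label{eq:volt}
Q_1(x)=H_a(x)+\int_a^xK(x,y)Q_1(y)dy,\qquad K(x,y)=r\,m(y)\int_y^xs(z)\one_{\{F\cap(y,z]=\emptyset\}}dz .
\end{equation}
The kernel is bounded and nonnegative, so the Neumann series gives existence, uniqueness and (i).

For (ii), split $[a,\lambda(x)]$ into its part in $F$ and whole gaps. A gap with upper end $y\in F$ contributes $p_1(y-)/s(y)$ to the integral of $mQ_1$, and $p_1(y-)=0$ at all other points of $F$. Hence
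\[
\frac{p_1(x)}{s(x)}=\int_a^xmQ_1\,dy-\int_{F\cap[a,x]}mQ_1\,dy-\sum_{y\in F,\ y\le x}\frac{p_1(y-)}{s(y)},
\]
and the sum converges absolutely.

In (iii) we have $Q^+(x)\le rC(z'-z)\int_z^xQ^+dy$, so $Q^+=0$ by Gronwall's lemma. Then $p\le0$ and $Q'<0$ a.e.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Steps 1--3 prove necessity and Steps 4--5 prove sufficiency.

\smallskip
\emph{Step 1: three deviations.} Take an equilibrium. In Steps 1--3, let $p_1,Q_1,R$ be attached to $V_1$ by \eqref{eq:pQR}. Their mirror images are $p_2=G_2+V_2'(\cdot-)$ and $Q_2=k_2-rV_2$.

Player 1 may jump from $x$ to $y\in(x,b]$ and then follow her strategy. So $V_1(x)\ge V_1(y)-\int_x^yG_1$, which gives $p_1\ge0$.

She may also play $(a,0)$. By Lemma \ref{lem:id} and \eqref{eq:lin} this changes her payoff by $\int g\,p_1\,d\widetilde\alpha$, where $g>0$ belongs to the profile $(a,0;b,\beta)$. The change cannot be positive, and $\widetilde\alpha$ is equivalent to $\alpha$. Therefore $p_1=0$ $\alpha$-a.e. Hence $R=0$ on $(a,b)$, that is,
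\begin{equation}\label{eq:ode}
d(p_1/s)=mQ_1\,dy-s^{-1}(D_1-p_1)\beta\qquad\text{on }(a,b).
\end{equation}

Finally, from $x<a$ she may wait until the exit time $\tau$ from a small neighbourhood of $x$, and then follow her strategy. By Lemma \ref{lem:id} this changes her payoff by $\EE\int_0^\tau e^{-rt}Q_1(X_t)dt$. Since $Q_1$ is continuous, $Q_1\le0$ on $(\lx,a]$.

\smallskip
\emph{Step 2: the zeros of $p_1$.} Let $Z_1=\{z\in[a,b):p_1(z)=0\}$, a set which contains $a$. If $z\in Z_1$, then $p_1<D_1$ on a right neighbourhood of $z$. On that neighbourhood \eqref{eq:ode} gives
\begin{equation}\label{eq:zero}
0\le p_1(x)\le s(x)\int_z^xmQ_1\,dy .
\end{equation}
Thus $Q_1(z)\ge0$, and in particular $Q_1(a)=0$.

If $z\ge\hat x_1$ and $Q_1(z)=0$, Lemma \ref{lem:volt}(iii) gives $Q_1<0$ just to the right of $z$, which contradicts \eqref{eq:zero}. So $Q_1>0$ on $Z_1\cap[\hat x_1,b)$, and hence $a<\hat x_1$. By \eqref{eq:Qprime}, $Q_1$ is strictly increasing on $[a,\hat x_1\wedge b]$. We conclude that
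\begin{equation}\label{eq:Qpos}
Q_1>0\quad\text{on }Z_1\setminus\{a\}.
\end{equation}

\smallskip
\emph{Step 3: the two supports coincide.} At a point $y\in(a,b)$, equation \eqref{eq:ode} reads
\[
p_1(y-)=(1-\beta\{y\})\,p_1(y)+\beta\{y\}D_1(y).
\]
So $p_1(y-)=0$ implies $p_1(y)=0$. Since $p_1$ is right-continuous and $p_1(b-)=D_1(b)>0$, the set $Z_1$ is a compact subset of $[a,b)$. By Step 1 it contains $\supp\alpha$. Symmetrically, $Z_2=\{z\in(a,b]:p_2(z)=0\}$ is a compact subset of $(a,b]$ which contains $\supp\beta$.

Suppose that $z\in Z_1\setminus\{a\}$ is not in $\supp\beta$. By \eqref{eq:ode} and \eqref{eq:Qpos}, $p_1/s$ has a strictly positive derivative at $z$. It is then negative just to the left of $z$, which is impossible. With the symmetric argument we obtain
\[
Z_1\setminus\{a\}\subseteq\supp\beta\subseteq Z_2,\qquad Z_2\setminus\{b\}\subseteq\supp\alpha\subseteq Z_1 .
\]
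Hence $F:=Z_1\cap Z_2=Z_1\setminus\{a\}=Z_2\setminus\{b\}$ is a compact subset of $(a,b)$. Both measures are carried by $F$, so $\supp\alpha=\supp\beta=F$.

Now $p_1$ vanishes on $F\cup\{a\}$, it satisfies $(p_1/s)'=mQ_1$ in the gaps, and $Q_1(a)=0$. Together with \eqref{eq:Qprime} this is \eqref{eq:march}. The boundary conditions of Lemma \ref{lem:pay} give \eqref{eq:bal}. Since $p_1=0$ on $\supp\beta$, comparing \eqref{eq:ode} with Lemma \ref{lem:volt}(ii) gives \eqref{eq:meas}. The atoms are smaller than one, which is \eqref{eq:atoms}.

\smallskip
\emph{Step 4: a balanced triple defines a band profile.} Let $(a,b,F)$ be balanced, and let $p_i,Q_i$ solve \eqref{eq:march}. Suppose that $p_1(z)\le0$ and $Q_1(z)\le0$ for some $z\in[a,b)$ with $z\ge\hat x_1$. Then $p_1(x)\le C\int_z^xQ_1^+dy$ on $[z,b]$. Lemma \ref{lem:volt}(iii) gives $p_1(b)\le0$, against \eqref{eq:bal}. So there is no such $z$.

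In particular $a<\hat x_1$, and Lemma \ref{lem:volt}(i) gives $Q_1>0$ on $(a,\hat x_1\wedge b]$. It follows that $Q_1(z)>0$ at every $z\in(a,b)$ with $p_1(z)\le0$. Hence $Q_1>0$ on $F$.

In a gap, $p_1/s$ starts from zero and has a strictly positive derivative wherever it is nonpositive. Thus $p_1\ge0$. If the gap ends at $y\in F$, the derivative is strictly positive near $y$, so
\begin{equation}\label{eq:kink}
p_1(y-)>0\quad\text{whenever $y\in F$ is the upper end of a gap.}
\end{equation}
By Lemma \ref{lem:volt}(ii) and \eqref{eq:atoms}, the measure $\beta$ in \eqref{eq:meas} is therefore finite and nonnegative, with atoms smaller than one. For $y\in F$, a short interval $(y',y]$ either lies in $F$ or contains the upper end of a gap. So $\supp\beta=F$. The same holds for $\alpha$.

\smallskip
\emph{Step 5: verification.} Let $U$ be the first function in \eqref{eq:V}, restricted to $(\lx,b]$. Then $U\in\cU$ and $p=p_1\ge0$. We have $Q(a)=0$, so \eqref{eq:Qprime} gives $Q=Q_1$ on $[a,b]$, and $Q(y)=-\int_y^ah_1\le0$ for $y<a$. By Lemma \ref{lem:volt}(ii), $R=0$ on $[a,b]$ and $R\le0$ below $a$. Since $p=0$ on $(\lx,a]\cup F$, Lemma \ref{lem:id} shows that $U=V_1$.

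Take any outcome consistent with $(b,\beta)$. We may assume $x\le b$, because an initial jump of player 2 adds $\int_b^xL_1$ to every payoff of player 1. For $y<a\wedge x$ let $\theta_y$ be the hitting time of $y$. The state has no downward jumps, so it stays in $[y,b]$ up to $\theta_y$. Apply Lemma \ref{lem:id} at $t\wedge\theta_y$ and let $t\to\infty$. This gives
\begin{equation}\label{eq:ver}
\EE\,C_{\theta_y}+U(y)\,\EE e^{-r\theta_y}\le U(x).
\end{equation}

Choose $B>0$ such that $f=\phi+B\psi$ has $f'(a)=0$, and redefine $f$ to equal $f(a)$ on $[a,b]$. On $(\lx,a)$ we have $(f'/s)'=rmf>0$, so $f$ is nonincreasing. Player 2 acts only where $f'=0$. Hence $e^{-rt}f(X_t)$ is a supermartingale up to $\theta_y$, and
\[
\EE e^{-r\theta_y}\le f(x)/\phi(y).
\]
Let $y\downarrow\lx$. By \eqref{eq:growth}, $\theta_y\to\infty$ and the second term of \eqref{eq:ver} tends to zero. Dominated convergence gives $\Psi_1\le U(x)$. The argument for player 2 is symmetric.
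\end{proof}

\begin{remark}\label{rem:local}
Steps 4 and 5 use Assumption \ref{ass:cross} only for $h_1$ on $(\lx,b]$ and for $h_2$ on $[a,\ux)$. Step 1 and the identity $Q_1(a)=0$ do not use it at all. In particular, every reflecting equilibrium satisfies $p_i\ge0$, \eqref{eq:march} with $F=\emptyset$, \eqref{eq:bal} and \eqref{eq:V}, whether or not Assumption \ref{ass:cross} holds.
\end{remark}

\subsection{On the connection with the game of stopping}

\begin{theorem}\label{thm:link}
Let Assumptions \ref{ass:data} and \ref{ass:cross} hold.
\begin{itemize}
\item[(i)] The relation $(v_1,v_2)=(V_1',-V_2')$ is a bijection between band equilibria with $F=\emptyset$ and solutions of \eqref{eq:stop}.
\item[(ii)] In a band equilibrium with $F\neq\emptyset$, the function $V_1'$ is not a.e.\ equal to the value of player 1 in any Markov-perfect equilibrium of the game of stopping, pure or randomised.
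\end{itemize}
\end{theorem}

\begin{proof}
(i) Put $v_i=G_i-p_i$. When $F=\emptyset$, system \eqref{eq:march} is equivalent to $\cA p_i=h_i$ on $(a,b)$, with $p_1(a)=p_1'(a)=0$ and $p_2(b)=p_2'(b)=0$. These conditions and \eqref{eq:bal} are the equalities and the smoothness required in \eqref{eq:stop}. The inequalities follow from Step 4. The passage from \eqref{eq:stop} to the game of controls is the result of \cite{DF}.

(ii) Let $c=\min F$. By \eqref{eq:kink}, $V_1'(c-)<G_1(c)=V_1'(c+)$. Suppose that the best-reply value $v$ of player 1 against some Markov stopping rule equals $V_1'$ a.e. Fix $z>c$, and take $y<c<x<z$ such that $v=V_1'$ at $x$ and at $y$.

Starting from $x$, player 1 may wait until $Y$ leaves $(y,z)$, stop if it leaves at $z$, and play optimally if it leaves at $y$. As $x\downarrow c$ and $y\uparrow c$, the expected exit time tends to zero, and the maximal distance of $Y$ from $c$ up to the exit tends to zero in probability. If player 2 stops in the meantime, player 1 pays $L_1(Y)$. If he does not and the exit is at $y$, her continuation cost is $v(y)$, by the Markov property of his rule. In the limit
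\[
G_1(c)=\lim v(x)\le\max\{L_1(c),\,V_1'(c-)\}<G_1(c),
\]
a contradiction.
\end{proof}

When the players' interests are sufficiently aligned, the connection accounts for all band equilibria.

\begin{prop}\label{prop:peace}
Let Assumptions \ref{ass:data} and \ref{ass:cross} hold. Suppose that $D_1,D_2$ are constant and that
\[
\chi:=h_1/D_1+h_2/D_2+r-\mu'\le0\quad\text{on }\cI .
\]
Then $F=\emptyset$ in every band equilibrium. For $L_i=0$ the condition reads $\pi_1'/G_1-\pi_2'/G_2\le r-\mu'$.
\end{prop}

\begin{proof}
Put $P=p_1/D_1+p_2/D_2-1$ and $q=Q_1/D_1-Q_2/D_2-\mu$. By \eqref{eq:march}, $q'=\chi+rP$ a.e.\ on $[a,b]$, and $(P/s)'=mq$ off $F$. By \eqref{eq:bal}, $P(a)=P(b)=0$. By \eqref{eq:atoms}, $P$ and both its one-sided limits are negative on $F$. So $\{P<0\}$ is an open set containing $F$.

Suppose that this set has a component $(z,z')$. Its ends are not in $F$, and $P$ vanishes there. Hence $q(z)\le0\le q(z')$. But $q'<0$ on $(z,z')$, which is a contradiction.
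\end{proof}

\section{Contested equilibria and a folk theorem}\label{sec:folk}

We use the Poincar\'e--Miranda theorem \cite{Ku}. It states that a continuous map from a box in $\RR^n$ to $\RR^n$ has a zero if, for each $j$, its $j$-th component has opposite signs on the two faces orthogonal to the $j$-th axis.

\subsection{Equilibria with a prescribed contested set}

Fix $c<d$ and $\eta>0$ with $J=[c-\eta,d+\eta]\subset\cI$. Let $D_-$ and $D_+$ be the smallest and the largest value taken by $D_1,D_2$ on $J$. Let $w_-$ and $w_+$ be the minimum and the maximum of $s(x)m(y)$ over $x,y\in J$ with $|x-y|\le\eta$. Put
\[
H=\min_{i}\int_c^dh_i\,dy,\qquad \bar h=\max_i\max_J|h_i|,\qquad N=\bar h+rD_+ .
\]

\begin{theorem}\label{thm:exist}
Let Assumptions \ref{ass:data} and \ref{ass:cross} hold, and suppose that
\begin{equation}\label{eq:cond}
w_-\eta\,(H-N\eta)>D_+,\qquad w_+N\eta^2<D_- .
\end{equation}
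Choose $\gamma\in(0,\eta]$ with $w_+N(d-c+\eta)\gamma<D_-$. Let $F$ be any compact set with $\min F=c$ and $\max F=d$ such that the components of $[c,d]\setminus F$ have length at most $\gamma$. Then there is a band equilibrium with contested set $F$ and barriers $a\in(c-\eta,c)$, $b\in(d,d+\eta)$.
\end{theorem}

\begin{proof}
System \eqref{eq:march} makes sense for all $(a,b)\in[c-\eta,c]\times[d,d+\eta]$. The kernel in \eqref{eq:volt} does not depend on $a$. Hence $p_1(b)=s(b)\int_d^bmQ_1dy$ is continuous in $(a,b)$, and so is $p_2(a)$.

Since $H>0$, we have $c<\hat x_1$ and so $H_a(d)\ge H$. By Assumption \ref{ass:cross}, $H_a$ first increases and then decreases, so $H_a\ge0$ on $[a,d]$. Also $H_a\ge H-N\eta>0$ on $[d,d+\eta]$. By Lemma \ref{lem:volt}(i), $p_1\ge0$ and $Q_1\ge H_a$ on $[a,b]$. It follows that
\[
p_1(b)=0<D_1(b)\quad\text{if }b=d,\qquad p_1(b)\ge w_-\eta(H-N\eta)>D_1(b)\quad\text{if }b=d+\eta .
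\]
Symmetrically, $p_2(a)-D_2(a)$ is negative if $a=c$ and positive if $a=c-\eta$. The Poincar\'e--Miranda theorem gives an interior point $(a,b)$ at which \eqref{eq:bal} holds.

It remains to check \eqref{eq:atoms}. Let $\bar p=\sup_{[a,d]}p_1$. On $[a,d]$ we have $Q_1(y)\le(y-a)(\bar h+r\bar p)$. Integrating over the first gap and over the gaps inside $[c,d]$ gives
\[
\bar p\le\vartheta(\bar h+r\bar p),\qquad\vartheta:=w_+\max\{\eta^2,(d-c+\eta)\gamma\}.
\]
By assumption $\vartheta(\bar h+rD_-)<D_-$, and this forces $\bar p<D_-$. The same bound holds for $p_2$ on $[c,b]$. So $(a,b,F)$ is balanced, and Theorem \ref{thm:main} applies.
\end{proof}

The set $F$ may be the whole interval, a finite set, or a Cantor set of zero or positive measure. Condition \eqref{eq:cond} can be met with long intervals, with small costs or with small noise. We take these cases in turn.

\begin{cor}
Let Assumption \ref{ass:data} hold with $\cI=\RR$ and $\mu$ bounded. Suppose that $\sigma$, $D_i$ and $h_i$ lie between two positive constants. Then for all large $n$ there is a band equilibrium with $F=[-n,n]$, and for every $x$ its values $V_1(x)$, $V_2(x)$ tend to $-\infty$ as $n\to\infty$.
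\end{cor}

\begin{proof}
Let $h_i\ge h_0>0$. Then \eqref{eq:cond} holds for large $n$ with $\eta=A/n$, where $A$ is a large constant. For $|x|\le n$ we have $rV_1(x)=k_1(x)-Q_1(x)\le k_1(x)-h_0(x+n)$, and similarly for $V_2$.
\end{proof}

The corollary applies to a Brownian motion with $\pi_1(x)=x=-\pi_2(x)$, $L_i=0$ and constant costs $0<G_i<1/r$. This one game therefore has Markov-perfect equilibria that are arbitrarily bad for both players.

\subsection{The folk theorem}

In this subsection Assumption \ref{ass:cross} is replaced by the following one.

\begin{ass}\label{ass:folk}
We have $L_1=L_2=0$. The functions $\pi_1,\pi_2$ are concave, with $\pi_1'>0>\pi_2'$. The functions $\cA G_1,\cA G_2$ are bounded below on $\cI$.
\end{ass}

For constant $G_i$ the last condition only says that $\mu'$ is bounded below. Let $\Gamma_\eps$ be the game with unit costs $\eps G_1$ and $\eps G_2$. Define
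\[
\cK=\big\{(\pi_1(c),\pi_2(d)):\ c,d\in\cI,\ c\le d\big\}.
\]
Equivalently, $\cK$ consists of the vectors $y$ for which there is $z\in\cI$ with $\inf\pi_i<y_i\le\pi_i(z)$, $i=1,2$.

This is the set of feasible and individually rational payoffs, normalised by the factor $r$. Indeed, by concavity the vectors dominated by some $(\pi_1(z),\pi_2(z))$ form a convex set. Costs are nonnegative, so this set contains $(r\Psi_1,r\Psi_2)$ for every outcome with finite payoffs. Moreover, if $\inf\pi_i$ is finite, a player who never acts obtains $r\Psi_i>\inf\pi_i$. Hence $\cK$ contains the normalised payoffs of every Nash equilibrium of $\Gamma_\eps$ with finite payoffs. This holds in any class of strategies, Markovian or not, in which the state stays in $\cI$ and a player is free to abstain.

\begin{theorem}\label{thm:folk}
Let Assumptions \ref{ass:data} and \ref{ass:folk} hold, and fix $x\in\cI$.
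\begin{itemize}
\item[(i)] For every $y$ in the interior of $\cK$ there is $\eps_0>0$ such that, for all $\eps\in(0,\eps_0)$, the game $\Gamma_\eps$ has a band equilibrium with
\[
rV_1(x)=y_1,\qquad rV_2(x)=y_2 .
\]
\item[(ii)] Let $G_1,G_2$ be constant, and put $\Pi=\pi_1/G_1+\pi_2/G_2$. Suppose that $y\in\cK$ is the limit of $(rV_1(x),rV_2(x))$ along a sequence of reflecting equilibria with $\eps\to0$. Then $y=(\pi_1(z),\pi_2(z))$ for a maximiser $z\in\cI$ of $\Pi$. If $\Pi$ has exactly one maximiser, the corresponding point is such a limit.
\end{itemize}
\end{theorem}

\begin{proof}
In $\Gamma_\eps$ we have $h_1=\pi_1'+\eps\cA G_1$ and $h_2=-\pi_2'+\eps\cA G_2$. Fix a compact interval $[z,z']\subset\cI$. By Assumption \ref{ass:folk}, for small $\eps$ we have $h_1>0$ on $(\lx,z']$ and $h_2>0$ on $[z,\ux)$. By Remark \ref{rem:local}, the sufficiency part of Theorem \ref{thm:main} then applies to bands in $[z,z']$, and so does the proof of Theorem \ref{thm:exist}.

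\smallskip
\emph{Step 1: proof of (i).} Write $y=(\pi_1(c_0),\pi_2(d_0))$ with $c_0<d_0$. Let $c$ and $d$ range over disjoint compact intervals in $\cI$, centred at $c_0$ and $d_0$. Put $\eta=A\eps$. For small $\eps$, the quantities $H$, $N$, $w_\pm$ and $D_\pm/\eps$ lie between positive constants that do not depend on $c$, $d$ or $A$. We can therefore fix $A$ so large that \eqref{eq:cond} holds for all small $\eps$ and all such $c,d$.

For $u_1,u_2\in[0,1]$ take
\[
F=[c,d],\qquad a=c-u_1\eta,\qquad b=d+u_2\eta .
\]
Define $p_i$, $Q_i$ and $V_i$ by \eqref{eq:march} and \eqref{eq:V}, with the data of $\Gamma_\eps$. Here \eqref{eq:march} is a linear differential equation on three consecutive intervals. So the four functions
\[
rV_1(x)-y_1,\qquad rV_2(x)-y_2,\qquad p_2(a)-\eps G_2(a),\qquad p_1(b)-\eps G_1(b)
\]
are continuous in $(c,d,u_1,u_2)$. By the proof of Theorem \ref{thm:exist}, we have $p_i\ge0$, and the last two functions have opposite signs on the two faces of $u_1$ and of $u_2$, respectively.

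The gaps have length at most $\eta$. Thus $\bar p=\sup_{[a,b]}p_i$ satisfies $\bar p\le w_+\eta\,(b-a)(\bar h+r\bar p)$, which gives $\bar p=O(\eps)$. By \eqref{eq:V},
\[
rV_1(x)=\pi_1(c)+O(\eps),\qquad rV_2(x)=\pi_2(d)+O(\eps),
\]
uniformly in the four variables. The functions $\pi_i$ are strictly monotone. So for small $\eps$ the first two functions have opposite signs on the two faces of $c$ and of $d$, respectively.

The Poincar\'e--Miranda theorem gives a common zero, at which $u_1,u_2>0$. There $(a,b,F)$ is balanced, by the last paragraph of the proof of Theorem \ref{thm:exist}. It defines the required equilibrium.

\smallskip
\emph{Step 2: limits of reflecting equilibria.} Take a sequence as in (ii), with limit $y=(\pi_1(c),\pi_2(d))$. By Remark \ref{rem:local}, each of its members satisfies $p_1\ge0$ and $\cA p_1=h_1$ on $(a,b)$.

We claim that $V_1'\ge0$. We have $V_1'(a)>0=V_1'(b)$, and $(V_1'/s)'=m(rV_1-\pi_1)$ on $(a,b)$. On a component of $\{V_1'<0\}$, the function $rV_1-\pi_1$ would be strictly decreasing, nonpositive at the lower end and nonnegative at the upper end. This is impossible. So $0\le p_1\le\eps G_1$, and likewise $0\le p_2\le\eps G_2$.

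Pass to a subsequence along which $a$ and $b$ converge in $[\lx,\ux]$. Since $rV_1(x)\le\pi_1(b)$ and $rV_2(x)\le\pi_2(a)$, we have $\lim b\ge c$ and $\lim a\le d$. Suppose that $\lim a<\lim b$. Between these limits $p_1\to0$ uniformly, while $\cA p_1=h_1\to\pi_1'>0$ locally uniformly. Integration against a test function gives a contradiction. Hence $a$ and $b$ have a common limit $z\in[c,d]$.

Let $\eps\to0$ and $b-a\to0$, with $a$ in a compact subset of $\cI$. Then \eqref{eq:march} with $F=\emptyset$ gives, uniformly,
\begin{equation}\label{eq:exp}
p_1(b)=(b-a)^2\Big(\frac{\pi_1'(a)}{\sigma^2(a)}+o(1)\Big),\qquad
p_2(a)=(b-a)^2\Big(-\frac{\pi_2'(a)}{\sigma^2(a)}+o(1)\Big).
\end{equation}
By \eqref{eq:bal}, the left-hand sides are $\eps G_1$ and $\eps G_2$. Therefore $\Pi'(z)=0$, and $z$ maximises the concave function $\Pi$. By \eqref{eq:V}, $rV_i(x)\to\pi_i(z)$.

\smallskip
\emph{Step 3: existence of reflecting equilibria.} Let $z$ be the only maximiser of $\Pi$, so that $\Pi'$ changes sign strictly at $z$. Let $a$ range over a compact interval in $\cI$ centred at $z$, and put $b=a+t\sqrt\eps$ with $t\in[1/T,T]$. Set $f_1=p_1(b)/(\eps G_1)$ and $f_2=p_2(a)/(\eps G_2)$. By \eqref{eq:exp}, uniformly as $\eps\to0$,
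\[
f_1-f_2\to\frac{t^2\,\Pi'(a)}{\sigma^2(a)},\qquad f_1-1\to\frac{t^2\pi_1'(a)}{G_1\sigma^2(a)}-1 .
\]
For large $T$ and small $\eps$, the Poincar\'e--Miranda theorem gives $(a,t)$ with $f_1=f_2=1$. Then $(a,b,\emptyset)$ is balanced and defines a reflecting equilibrium. Every limit point of $a$ is a zero of $\Pi'$, so $a\to z$. Since $0\le p_i\le\eps G_i$, formula \eqref{eq:V} gives $rV_i(x)\to\pi_i(z)$.
\end{proof}

\begin{remark}
In the equilibria of part (i), player 2 pushes on $F$ at the rate
\[
\frac{\pi_1(X_t)-y_1+O(\eps)}{\eps\,G_1(X_t)} .
\]
To cancel this push, player 1 would have to spend, up to $O(\eps)$, the whole excess of her running payoff over $y_1$. Player 1 treats player 2 in the same way. Cheaper controls are thus met by proportionally larger efforts. By contrast, the limit in part (ii) is Pareto efficient.
\end{remark}

\section{The game of pollution control}\label{sec:poll}

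In the example of \cite[Section 4]{DF}, a firm raises its production capacity and a social planner lowers it. The data are $\cI=(0,\infty)$, $\mu(x)=\hat\mu x$ with $\hat\mu<r$, $\sigma(x)=\hat\sigma x$, $L_i=0$ and constant $G_i>0$. The running payoffs are powers of the state, with $\pi_1$ increasing, $\pi_2$ decreasing and both strictly concave.

The function $\phi$ is a negative power of $x$, and $\psi$ is a power with exponent larger than one. So Assumption \ref{ass:data} holds. So do Assumptions \ref{ass:cross} and \ref{ass:folk}, and $\Pi$ has exactly one maximiser. Both parts of Theorem \ref{thm:folk} apply.

Small costs lead to $\hat x_1>\hat x_2$, a case excluded in \cite{DF}. Contested equilibria also exist when $\hat x_1<\hat x_2$. Take
\[
r=1,\quad\hat\mu=0,\quad\pi_1(x)=\sqrt x,\quad\pi_2(x)=-x^2,\quad G_1=\tfrac12,\quad G_2=3 .
\]
Then $h_1=\frac12(x^{-1/2}-1)$ and $h_2=2x-3$, so that $\hat x_1=1<\frac32=\hat x_2$. For small $\hat\sigma$ the integrability and growth conditions of \cite[Section 4]{DF} hold as well, and that paper provides a reflecting equilibrium. On the other hand,
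\[
\int_c^dh_1\,dy=\tfrac12(\sqrt d-\sqrt c)(2-\sqrt c-\sqrt d),\qquad\int_c^dh_2\,dy=(d-c)(c+d-3).
\]
So $H>0$ whenever $\sqrt c+\sqrt d<2$ and $c+d>3$. This is an open set of pairs, and it contains $(c,d)=(0.01,\,3.24)$.

Fix such a pair. We have $s=1$, and $w_\pm$ are of order $\hat\sigma^{-2}$. Hence \eqref{eq:cond} holds for small $\hat\sigma$ with $\eta=A\hat\sigma^2$, where $A$ is a large constant. By Theorem \ref{thm:exist}, every compact set with endpoints $c,d$ and gaps shorter than a suitable multiple of $\hat\sigma^2$ is contested in some equilibrium. For $F=[c,d]$, the rates of the firm and of the planner at $x\in F$ are, up to $O(\hat\sigma^2)$,
\[
\tfrac13(d-x)(x+d-3)\qquad\text{and}\qquad 2(\sqrt x-\sqrt c)-(x-c).
\]
In particular both players push throughout $(1,\frac32)$, where neither has a local incentive to act in the game of stopping.

\appendix
\section{Appendix}

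\subsection{Auxiliary results}\label{app:aux}

\begin{proof}[Proof of Lemma \ref{lem:id}]
Extend $U$ linearly beyond $b$. Apply \eqref{eq:ito} to $e^{-rt}U(X_t)$ and add $C_t$. Apart from the discount factor, the terms are as follows. Those in $\nu$, including the jumps, combine into $-p(X)\op d\nu$. The term in $\xi^b$ vanishes, because $U'(b)=L_1(b)$. By the occupation formula in \eqref{eq:lt}, the remaining terms of finite variation equal the integral of $\frac12d\ell^{y,-}$ against the measure
\[
dU'+\frac2{\sigma^2}\big(\mu U'-rU+\pi_1\big)dy-(U'-L_1)\beta .
\]
Substitute $U'=G_1-p$ and use $s\,d(p/s)=dp+2\mu\sigma^{-2}p\,dy$. The measure becomes $R$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pay}]
\emph{Step 1: an outcome.} We use a change of scale, as in \cite{LG}. After the initial jump we may assume $x\in[a,b]$. Let $\alpha^c,\beta^c$ be the atomless parts of $\alpha,\beta$. Define $S$ on $[a,b]$ by
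\[
S'(y)=s(y)\,e^{(\beta^c-\alpha^c)(a,y]}\prod_{z\le y}\frac{1-\alpha\{z\}}{1-\beta\{z\}},
\]
and extend it linearly. The function $S'$ is right-continuous, of bounded variation and bounded away from zero. It satisfies
\begin{equation}\label{eq:S}
dS'=S'\big(-2\mu\sigma^{-2}dy+\beta-\widetilde\alpha\big)\quad\text{on }[a,b].
\end{equation}
A time change of a Brownian motion reflected in $[S(a),S(b)]$ gives a solution of
\[
dZ=(\sigma S')(S^{-1}(Z))\,dW+dK^a-dK^b,\qquad Z_0=S(x),
\]
where $K^a$ and $K^b$ are the reflection terms. The process $X=S^{-1}(Z)$ is a continuous semimartingale with martingale part $\int\sigma(X)dW$. Apply \eqref{eq:ito} to $S(X)=Z$, use \eqref{eq:S} and divide by $S'(X)$. This gives
\[
dX=\mu\,dt+\sigma\,dW+\tfrac12\int(\widetilde\alpha-\beta)(dy)\,d\ell^{y,-}+\frac{dK^a}{S'(a)}-\frac{dK^b}{S'(b)} .
\]
The first identity in \eqref{eq:lt} now yields
\begin{equation}\label{eq:ratio}
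(1-\alpha\{y\})\,\ell^{y,+}=(1-\beta\{y\})\,\ell^{y,-},\qquad y\in(a,b).
\end{equation}
Hence $\int\ell^{y,-}\widetilde\alpha(dy)=\int\ell^{y,+}\alpha(dy)$, and $X$ obeys both strategies.

The diffusion coefficient of $Z$ lies between positive constants. So its expected discounted local times are bounded and strictly positive, and $K^a,K^b$ have finite expected discounted integrals. The local time $\ell^{y,-}$ is that of $Z$ at $S(y)$, divided by $S'(y-)$. This proves the claims on $g$ and the integrability of the payoffs.

\smallskip
\emph{Step 2: the payoffs.} We look for $U\in\cU$ satisfying \eqref{eq:lin}. Write $U'=S'\zeta$ on $[a,b]$. By \eqref{eq:S} and the product rule, \eqref{eq:lin} is equivalent to
\[
S'(y-)\,d\zeta=2\sigma^{-2}(rU-\pi_1)\,dy+G_1\widetilde\alpha-L_1\beta .
\]
Given $U(a)$ and $\zeta(a)$, this is a linear Volterra system with a unique solution. The coefficients of its homogeneous part are positive. Therefore $U(b)$ and $\zeta(b)$ are affine and strictly increasing in each of $U(a)$ and $\zeta(a)$. Fix $\zeta(a)$ by $U'(a)=G_1(a)$, and then choose $U(a)$ so that $U'(b)=L_1(b)$. Extending by $U'=G_1$ below $a$ gives the required $U$.

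Every outcome consistent with both strategies satisfies \eqref{eq:ratio}, by \eqref{eq:lt}. Since $p=0$ on $(\lx,a]$, the last two terms in Lemma \ref{lem:id} then cancel. The state stays in $[a,b]$, so $M$ is a martingale. Letting $t\to\infty$ gives $\Psi_1=U(x)$ for $x\le b$. For $x>b$ the initial jump gives $\Psi_1=U(b)+\int_b^xL_1$.
\end{proof}

\subsection{On the set of strategies}

One may also let the players jump across further intervals. Let $B_1,B_2$ be disjoint finite unions of nondegenerate intervals, closed in $\cI$. Assume that $B_1$ contains all points near $\lx$ and that $B_2$ contains all points near $\ux$. Whenever the state is in a component of $B_1$, player 1 moves it to the upper end and reflects it there. Player 2 does the same at the lower ends of the components of $B_2$. Outside $B_1\cup B_2$ they push according to finite measures $\alpha,\beta$ with atoms smaller than one. No new equilibria arise in this way.

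\begin{prop}
Let Assumptions \ref{ass:data} and \ref{ass:cross} hold. If such a profile is a Markov-perfect equilibrium, then it is a band profile.
\end{prop}

\begin{proof}
The state crosses each component of $B_1\cup B_2$ at most once. We can therefore order the components of the complement so that each leads only to earlier ones, and apply the proof of Lemma \ref{lem:pay} to each in turn. At an end from which the state jumps away, the condition on $U'$ is replaced by the known value of $U$. The monotonicity noted in Step 2 of that proof gives solvability in these cases too.

It follows that $V_1$ is locally Lipschitz, that \eqref{eq:Qprime} holds on $\cI$, and that \eqref{eq:lin} holds outside $B_1\cup B_2$. Moreover $p_1=0$ on $B_1$, and $p_1=D_1$ in the interior of $B_2$. The first and third deviations in Step 1 of the proof of Theorem \ref{thm:main} give $p_1\ge0$ on $\cI$ and $Q_1\le0$ on $B_1$.

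Since $R\ge0$ outside $B_1\cup B_2$, inequality \eqref{eq:zero} holds at the upper end $z$ of every component of $B_1$. Let $a$ be the first such point. The argument for \eqref{eq:Qpos} then gives $Q_1(z)>0$ at every other one, which contradicts $Q_1\le0$ on $B_1$. Thus $B_1=(\lx,a]$. The argument for $B_2$ is symmetric.
\end{proof}

We have not classified Markov equilibria of other forms, such as those without outer barriers, with isolated points of total reflection, or with infinite measures. Under Assumption \ref{ass:folk}, however, their normalised payoffs lie in $\cK$ whenever they are finite and the state stays in $\cI$. By Theorem \ref{thm:folk}(i), band equilibria already fill the interior of $\cK$ as the costs tend to zero.

\begin{thebibliography}{99}\small

\bibitem{BC} J.~Bather and H.~Chernoff (1967). Sequential decisions in the control of a spaceship. \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.} 3, 181--207.

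\bibitem{CL} P.~Chlebicki and K.~Lindensj\"o (2025). Splitting infinity: a de Finetti game with state-dependent profit rates and singular control for diffusions. arXiv:2512.17438.

\bibitem{CS} S.~Christensen and B.~Schultz (2024). On the existence of Markovian randomized equilibria in Dynkin games of war-of-attrition-type. arXiv:2406.09820.

\bibitem{DF} T.~De Angelis and G.~Ferrari (2018). Stochastic nonzero-sum games: a new connection between singular control and optimal stopping. \emph{Adv. Appl. Probab.} 50, 347--372. arXiv:1601.05709.

\bibitem{DFM} T.~De Angelis, G.~Ferrari and J.~Moriarty (2018). Nash equilibria of threshold type for two-player nonzero-sum games of stopping. \emph{Ann. Appl. Probab.} 28, 112--147.

\bibitem{DGM1} J.-P.~D\'ecamps, F.~Gensbittel and T.~Mariotti (2022). Mixed-strategy equilibria in the war of attrition under uncertainty. arXiv:2210.08848.

\bibitem{DGM2} J.-P.~D\'ecamps, F.~Gensbittel and T.~Mariotti (2024). Mixed Markov-perfect equilibria in the continuous-time war of attrition. arXiv:2407.04878.

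\bibitem{Du} P.~K.~Dutta (1995). A folk theorem for stochastic games. \emph{J. Econom. Theory} 66, 1--32.

\bibitem{EV} J.~C.~Ely and J.~V\"alim\"aki (2002). A robust folk theorem for the prisoner's dilemma. \emph{J. Econom. Theory} 102, 84--105.

\bibitem{FM} D.~Fudenberg and E.~Maskin (1986). The folk theorem in repeated games with discounting or with incomplete information. \emph{Econometrica} 54, 533--554.

\bibitem{HS} J.~M.~Harrison and L.~A.~Shepp (1981). On skew Brownian motion. \emph{Ann. Probab.} 9, 309--313.

\bibitem{JW} N.~Jaakkola and F.~Wagener. Markov-perfect equilibria in differential games, with an application to climate policy. \emph{Rev. Econ. Stud.}, to appear.

\bibitem{KS} I.~Karatzas and S.~E.~Shreve (1984). Connections between optimal stopping and singular stochastic control I. Monotone follower problems. \emph{SIAM J. Control Optim.} 22, 856--877.

\bibitem{Ku} W.~Kulpa (1997). The Poincar\'e--Miranda theorem. \emph{Amer. Math. Monthly} 104, 545--550.

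\bibitem{Kw} H.~D.~Kwon (2022). Game of variable contributions to the common good under uncertainty. \emph{Oper. Res.} 70, 1359--1370. arXiv:1904.00500.

\bibitem{LG} J.-F.~Le Gall (1984). One-dimensional stochastic differential equations involving the local times of the unknown process. In \emph{Stochastic Analysis and Applications}, Lecture Notes in Math. 1095, 51--82. Springer.

\bibitem{Pr} P.~Protter (2005). \emph{Stochastic Integration and Differential Equations}, 2nd ed. Springer.

\bibitem{St} J.-H.~Steg (2024). Strategic irreversible investment. arXiv:2410.17673.

\bibitem{Ta} M.~I.~Taksar (1985). Average optimal singular control and a related stopping problem. \emph{Math. Oper. Res.} 10, 63--81.

\end{thebibliography}

\end{document}
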